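# Cross-Fitted Synthesis on a Network with No Geometry: Calibration, Reproducibility, and a Threshold at $n^{1/4}$ Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive synthesis for networks credits a mechanism with predictive structure when its cross-fitted weight is significant. We ask how the weight on latent geometry behaves when there is no geometry. Consider an Erdős–Rényi graph with $n$ nodes and density $\rho$, a degree agent, a $d$-dimensional geometry agent, and $K$ dyad folds. Under a polynomial density condition and for $K\le n^{1/3-\epsilon}$, the Wald statistic of the geometry weight is asymptotically normal with variance $1+6(d-1)(1-\rho)^4K^4/n$. The usual interval is therefore valid exactly when $K=o(n^{1/4})$, and its coverage tends to zero when $K\gg n^{1/4}$. An explicit factor corrects it. The same threshold governs reproducibility: the uncorrected interval is valid exactly when two random splits of the same graph give asymptotically independent weights.

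**Keywords:** Bayesian predictive synthesis; cross-fitting; edge cross-validation; spectral embedding; noise sensitivity.

## 1. Introduction

Several structural mechanisms usually compete to explain a network. Papamichalis, Ruane and Papamichalis (2026), henceforth PRP, turn each mechanism into a forecasting agent and combine the agents by logistic regression. The coefficients, with their intervals, indicate which mechanisms matter. On a single snapshot the dyads are split into $K$ folds, and each fold is predicted by agents trained on the others.

This use of the weights requires their law when a mechanism is absent, and the theory in PRP does not supply it for the geometry agent. Their unconditional limit covers only finite-dimensional agents. Their conditional limit treats the fitted agents as a fixed design, although the responses in one fold determine the features in the others. Moreover, without geometry the population agents coincide, so only eigenvectors of noise distinguish the fitted ones.

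Three questions follow. Does the interval for an absent mechanism cover zero at its stated level? Does the answer depend on the number of folds? And would a second analyst, splitting the same graph afresh, report the same weight?

All three are answered by the quantity
$$
\tau_n=6(d-1)(1-\rho)^4\,\frac{K^4}{n}. \tag{1}
$$
The Wald statistic is the sum of two asymptotically independent normal terms. One has variance one and comes from the random split. The other has variance $\tau_n$ and comes from the graph. The reported standard error accounts only for the first.

The closest earlier result is that of Chen, Roch, Rohe and Yu (2021). They prove a normal limit for a cross-validated eigenvalue computed from one split of a Poisson graph, and they note that the dependence between several splits is unknown. Chen and Lei (2018) and Li, Levina and Zhu (2020) give guarantees against underfitting for network cross-validation. Papamichalis and Ruane (2026) study minimax estimation of mechanism coefficients. None of these gives the null law of a statistic pooled over folds.

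General limit theorems for cross-validation usually assume a stable learner (Bayle et al., 2020; Austern and Zhou, 2025). Recent work treats non-negligible dependence between folds under a locality condition (Fava, 2026), for heterogeneity tests (He and Yan, 2026), and for ridge regression (arXiv:2612.41595). Here the relevant part of the learner is a noise eigenvector, which is highly unstable. To our knowledge, neither the threshold $n^{1/4}$ nor the law across it has appeared before.

That instability is known as noise sensitivity (Chatterjee, 2014; Bordenave, Lugosi and Zhivotovskiy, 2020; Zhu and Kunisky, 2026). An edge eigenvector decorrelates once a fraction $n^{-1/3}$ of the entries is resampled, which would suggest a threshold at $n^{1/3}$ folds. Inference fails earlier because it depends on the *slope* of the overlap curve. Relatives of our Gaussian calculation are the inverse-square covariance decay of the Airy process (Widom, 2004; Adler and van Moerbeke, 2005) and edge homogenization of Dyson Brownian motion (Landon and Xian, 2025).

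We make three contributions. First, we find the null law of the geometry weight below, at and above the threshold, and obtain a valid interval. Second, we find its joint law over repeated splits. Third, we derive both from a short argument, based on symmetry, that identifies the low-degree part of an edge eigenprojection.

## 2. Networks and mechanism agents

We observe a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal. A *split* assigns the dyads $e=\{i,j\}$ independently and uniformly to folds $I_1,\dots,I_K$. As in Li, Levina and Zhu (2020), the training matrix $\widetilde A_k$ is obtained by setting the entries in $I_k$ to zero and multiplying by $K/(K-1)$. We fit two of the agents of PRP to it.

- **Chung–Lu (degree).** $\widehat P^{\,D}_{k,ij}=\deg_i\deg_j/\sum_a\deg_a$, with the degrees of $\widetilde A_k$.
- **GRDPG (geometry).** $\widehat P^{\,G}_k$ keeps the $d$ eigenvalues of $\widetilde A_k$ that are largest in magnitude, with their eigenvectors.

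The sparse-scale clipping of PRP may be applied. Under our assumptions it is inactive with probability tending to one.

## 3. Cross-fitted predictive synthesis

The one-snapshot synthesis fits, by maximum likelihood over all dyads, the model
$$
\operatorname{logit}\Pr(A_e=1)=\alpha+\theta_D\operatorname{logit}\widehat P^{\,D}_{k,e}+\theta_G\operatorname{logit}\widehat P^{\,G}_{k,e},\qquad e\in I_k .
$$
The density offset of PRP is absorbed by $\alpha$. Let $\widehat{\rm se}$ be the inverse-information standard error of $\widehat\theta_G$, and put $Z=\widehat\theta_G/\widehat{\rm se}$.

## 4. Theory

Both $\rho$ and $K$ may depend on $n$. Write $\rho'=\rho(1-1/K)$ and $d_0=d-1$. Proofs are in the Supplement.

**Assumption 1 (No mechanism).** The $A_e$ are independent Bernoulli$(\rho)$ variables with $\rho\le1/2$. The dimension $d\ge2$ is fixed.

**Assumption 2 (Folds and density).** For a fixed $\epsilon>0$,
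$$
2\le K\le n^{1/3-\epsilon},\qquad n\rho\ge n^{2/3+\epsilon}\min(K,n^{1/4})^{5/6}.
$$

For fixed $K$ this requires average degree $n^{2/3+\epsilon}$. Average degree $n^{7/8+\epsilon}$ covers the whole range of $K$. Since the true edge probability is constant, the population value of $\theta_G$ is zero.

### 4.1 The null law and the fold threshold

**Theorem 1 (Scale, normality, and coverage).** Under Assumptions 1 and 2:

(a) **(Scale.)** The standard error is of order $n^{-1/2}$ at every permitted density:
$$
2(d-1)\,n\,\widehat{\rm se}^{\,2}=\frac{(1-\rho)(1-1/K)}{1-\rho'}+o_p(1).
$$

(b) **(Normality.)** $Z/\sqrt{1+\tau_n}\Rightarrow\mathcal N(0,1)$.

(c) **(Coverage.)** For fixed $z>0$, the interval $\widehat\theta_G\pm z\,\widehat{\rm se}$ covers zero with probability
$$
2\Phi\big(z/\sqrt{1+\tau_n}\big)-1+o(1).
$$
This tends to the nominal level if and only if $K=o(n^{1/4})$. It tends to zero if $K/n^{1/4}\to\infty$. The interval $\widehat\theta_G\pm z\sqrt{1+\widehat\tau_n}\,\widehat{\rm se}$, where $\widehat\tau_n$ is (1) at the observed density, has asymptotically nominal coverage throughout.

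**Remark 1 (Conditional inference).** Theorem 1 of PRP assumes that the scored dyads are independent given the fitted agents. This holds for agents trained on earlier snapshots, and for a single held-out fold. It does not hold for pooled folds. Part (c) shows when the resulting interval for the geometry weight is nevertheless valid.

**Remark 2 (Size of the threshold).** For $d=2$, small $\rho$ and $n=10^4$, formula (1) equals one at about six folds. The theorem is asymptotic, but its threshold lies among the fold counts in ordinary use.

### 4.2 Calibration against reproducibility

**Theorem 2 (Repeated splits).** Let $Z_1,\dots,Z_m$ come from a fixed number of independent splits of the same graph. Under Assumptions 1 and 2, if $\tau_n/(1+\tau_n)\to\varrho\in[0,1]$, then
$$
\frac{(Z_1,\dots,Z_m)}{\sqrt{1+\tau_n}}\Rightarrow\Big(\sqrt{\varrho}\,N_0+\sqrt{1-\varrho}\,N_i\Big)_{i\le m},
$$
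where $N_0,\dots,N_m$ are independent standard normal variables.

Thus a limiting correlation $\varrho$ between two analysts comes with uncorrected coverage $2\Phi(z\sqrt{1-\varrho})-1$. Below the threshold, their intervals are valid and the signs of their weights agree half the time. Above it, they agree on a significant effect that does not exist. At correlation $0.9$, a nominal 95% interval has coverage of about 46%. Averaging $m$ splits leaves variance $1/m+\tau_n$, so repetition does not remove the second term.

### 4.3 Where the fourth power comes from

Let $X$ be a standard Gaussian element of the real symmetric matrices with the Frobenius inner product. Then $H=\sqrt{2/n}\,X$ belongs to the Gaussian orthogonal ensemble (GOE). Put $\Pi(X)=d_0^{-1/2}\sum_{l\le d_0}u_lu_l^\top$, where the $u_l$ are the leading eigenvectors. Let $\Pi^{(j)}$ be the component of $\Pi$ of degree $j$ in its Hermite expansion. Define the Chebyshev polynomials by $U_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$.

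**Lemma 1 (Low-degree part of an edge projection).** For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and all $0\le J\le n^{1/3-\epsilon}$,
$$
\mathbb E\Big\|\sum_{j\le J}\Big(\Pi^{(j)}-\sqrt{d_0}\,\frac{j+1}{n}U_j(H)\Big)\Big\|_F^2\le n^{-c}\,\frac{(J+1)^3}{n}.
$$

For matrices with entrywise correlation $r$ near one, but $1-r\ge n^{-1/3+\epsilon}$, the lemma gives the overlap
$$
\omega(r):=\mathbb E\langle\Pi(X),\Pi(X')\rangle\sim\frac{2d_0}{n(1-r)^3}.
$$
Two training matrices have $1-r\approx1/\{K(1-\rho)\}$, so their overlap is negligible. Each, however, contains the test data of the other. Gaussian integration by parts turns this feedback into the derivative $\omega'(r)\sim6d_0/\{n(1-r)^4\}$, which is $\tau_n$.

## 5. Discussion and limitations

The number of folds determines what the weight of an absent mechanism measures. With few folds it measures the randomness of the split, which the usual standard error describes correctly. With many folds it measures a chance feature of the graph, which the standard error ignores. Agreement across splits is therefore not evidence that a mechanism is present.

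The results concern the Erdős–Rényi null and a pool of two agents. They do not cover a fitted community agent, logarithmic degrees, or $K\ge n^{1/3}$, which includes leave-one-out. The density condition comes from the comparison argument, and we do not claim it is necessary. We report no simulations.

# Supplementary Material

Section S1 reduces $Z$ to a sum of held-out quadratic forms. Section S2 proves Lemma 1 and a gap estimate. Section S3 finds the limit in a Gaussian model. Sections S4 and S5 transfer it to the network.

**Notation.** An event holds with very high probability (w.v.h.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $x\prec y$ or $x=O_\prec(y)$ if $|x|\le n^cy$ w.v.h.p. for every $c>0$. Auxiliary symbols are local to their section. Put
$$
q=\sqrt{n\rho},\qquad f=\sqrt{n\rho'/(1-\rho')}\asymp q,\qquad \mathbf e=n^{-1/2}\mathbf 1 .
$$
Assumption 2 gives $n^{1/3}\le q\le n^{1/2}$, $K/q\le n^{-\epsilon}$ and $K/\rho\le n^{2/3}$. Define
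$$
h_{k,e}=\frac{\rho'-A_e1\{e\notin I_k\}}{\sqrt{n\rho'(1-\rho')}},\qquad
w_{k,e}=\frac{(\rho-A_e)1\{e\in I_k\}}{\sqrt{n\rho(1-\rho)}} .
$$
Let $H_k=(h_{k,e})$ and $V_k=\sqrt{nK/2}\,(w_{k,e})$ be symmetric with zero diagonal, and put $B_k=H_k-f\mathbf e\mathbf e^\top$. Then
$$
\widetilde A_k=-\frac{n\rho}{f}\Big(B_k+\frac fnI\Big). \tag{S1}
$$
The variable $h_{k,e}$ records only whether $e$ is a training edge, and the centered variable $w_{k,e}$ vanishes when it is. Hence:

**(C)** Given $H_k$, the entries of $V_k$ are independent and centered, have bounded variances, and are $O(\sqrt{K/\rho})=O(n^{1/3})$.

**Cited estimates.** Let $H$ be symmetric with independent centered entries satisfying $\mathbb EH_{ij}^2=(1+O(\delta_{ij}))/n$ and $\mathbb E|H_{ij}|^p\le C_p/(nq^{p-2})$. Let $B=H-f\mathbf e\mathbf e^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and eigenvectors $u_j$. Let $\gamma_j$ be the semicircle quantiles in decreasing order. For $q\ge n^{1/3}$, we have $\|H\|\le3$ w.v.h.p. and, with $z_0=2+\mathrm in^{-2/3}$,
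$$
\max_{j<n}|\lambda_j-\gamma_j|\prec n^{-2/3},\quad
\max_j\|u_j\|_\infty\prec n^{-1/2},\quad
\max_{a,b}\big|(z_0-B)^{-1}_{ab}-\delta_{ab}\big|\prec n^{-1/3}. \tag{S2}
$$
See Erdős, Knowles, Yau and Yin (2013, Theorems 2.9, 2.13, 2.16 and Remarks 2.4, 2.15). The hypotheses are written as in He, Huang and Wang (2025, Definition 1.1).

For the GOE, the first bound holds for all eigenvalues of $H$, and the Kolmogorov distance to the semicircle law is $O_\prec(1/n)$ (Erdős, Yau and Yin, 2012). Also
$$
\Pr(\|H\|\ge2+x)\le Ce^{-cnx^{3/2}},\qquad x>0, \tag{S3}
$$
by Ledoux and Rider (2010) for $x\le1$ and by Gaussian concentration for $x>1$.

For $l\le d_0$ put
$$
R_l=\sum_{j\ne l}\frac{u_ju_j^\top}{\lambda_l-\lambda_j},\qquad \Lambda_l=n^{-2/3}\|R_l\|_F,\qquad
\Delta=n^{2/3}\min_{l\le d_0}(\lambda_l-\lambda_{l+1}).
$$
The eigenvalue bounds give $1\prec\Lambda_l\prec1+1/\Delta$. The eigenvalue equations give, for $u=u_l$ and $R=R_l$,
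$$
f\mathbf e^\top u=-\mathbf e^\top(\lambda_l-H)u,\qquad
f\mathbf e^\top R=\mathbf e^\top(I-uu^\top)-\mathbf e^\top(\lambda_l-H)R. \tag{S4}
$$
In particular $\mathbf e^\top u=O(1/q)$ w.v.h.p.

## S1. Reduction of the Wald statistic

Let $\Pi_k=\Pi(B_k)$, $\xi_k=\langle\Pi_k,V_k\rangle$ and $S=K^{-1/2}\sum_k\xi_k$.

**Lemma S1.** Theorem 1(a) holds, and $Z=S+o_p(1)$.

*Proof.* **Features.** Fix a fold and put $\eta=-H_k\mathbf 1$. Bernstein's inequality gives $\eta_i\prec1$ and $n^{-1}\sum_i\eta_i\prec n^{-1/2}$. The training degrees are $n\rho(1-1/n+\eta_i/f)$, so
$$
\widehat P^{\,D}_{ij}/\rho=1+(\eta_i+\eta_j)/f+O_\prec(q^{-2}).
$$

The shift $f/n$ in (S1) is at least $cn^{-2/3+\epsilon/2}$. By (S2), the geometry agent therefore retains exactly $u_n,u_1,\dots,u_{d_0}$, w.v.h.p. Perturbation of $-f\mathbf e\mathbf e^\top$ gives $\lambda_n=-f+O_\prec(1/q)$ and $\|u_n-\mathbf e+H_k\mathbf e/f\|\prec q^{-2}$. Hence
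$$
\widehat P^{\,G}_{ij}/\rho=1+(\eta_i+\eta_j)/f-2\sqrt{d_0}\,n\Pi_{k,ij}/f+\text{remainder}.
$$
The remainder has root mean square $O_\prec(q^{-2})$ and maximum $O_\prec(\sqrt n/q^2)$. In particular clipping is inactive.

Reparametrize the regression by
$$
z_e=\Big(1,\ \frac{(1-\rho)f}{\sqrt2}\big(\operatorname{logit}\widehat P^{\,D}_e-\operatorname{logit}\rho\big),\ \frac{(1-\rho)f}{2\sqrt{d_0}}\big(\operatorname{logit}\widehat P^{\,G}_e-\operatorname{logit}\widehat P^{\,D}_e\big)\Big).
$$
Then $Z$ is the Wald statistic of the third coefficient. Expanding the logits,
$$
z_e=z_e^0+\varepsilon_e,\qquad z^0_e=\big(1,(\eta_i+\eta_j)/\sqrt2,-n\Pi_{k,ij}\big),
$$
where $\max_e|\varepsilon_e|\prec n^{1/6}$ and $\sum_e|\varepsilon_e|^2\prec n^2/q^2$ for each fold.

**Gram matrix.** Let $M=\binom n2^{-1}\sum_k\sum_{e\in I_k}z_ez_e^\top$. By Cauchy–Schwarz, the $\varepsilon_e$ contribute $O_\prec(\sqrt K/q)$.

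Given $H_k$, the indicators $1\{e\in I_k\}$ are independent with means $(1+fh_{k,e})/K$. Each entry of $z^0_ez_e^{0\top}$ is a sum of boundedly many products $x_iy_j$ with $x_i,y_j\prec1$. By Bernstein's inequality and $\|H_k\|\le3$, we may replace each indicator by $1/K$ at a total cost $O_\prec((\sqrt K+q)/n)$.

Now use $\|\Pi_k\|_F=1$ and $\|\Pi_k\mathbf e\|=O(1/q)$, and note that $\|\eta\|^2/n$ has mean $1-1/n$ and variance $O(1/n)$. We obtain $M_{22}=1+o_p(1)$. Every other entry of $M-I$ is $O_\prec(\sqrt K/q)$.

**Score.** Put $N=\binom n2\rho(1-\rho)$ and $T=N^{-1/2}\sum_e(A_e-\rho)z_e$. Applying (C) to each fold and adding gives, for every small $c>0$,
$$
|T|=O_p(n^c\sqrt K),\qquad T_3=\sqrt{n/(n-1)}\,S+O_p(n^c\sqrt K/q).
$$
On the ball of radius $n^{2c}\sqrt{K/N}$ about $\beta_0=(\operatorname{logit}\rho,0,0)$, every linear predictor changes by $O(n^{3c-1/2})$. The information there is $N\{M+O_p(n^{3c-1/2})\}$. By concavity, the maximizer lies in this ball with probability tending to one, and $\sqrt N(\widehat\beta-\beta_0)=M^{-1}T+o_p(1)$.

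Since $K/q\le n^{-\epsilon}$, it follows that $Z=S+o_p(1)$. Finally $\widehat{\rm se}^{\,2}=(1+o_p(1))(1-\rho)^2f^2/(4d_0N)$, which is (a). ∎

## S2. Edge projections of a Gaussian matrix

In this section $H$ is GOE. Put $\widetilde\Pi^{(j)}=\sqrt{d_0}(j+1)U_j(H)/n$.

*Proof of Lemma 1.* **Symmetry.** For each $X$, let $Q(X)$ be the Frobenius projection of $\Pi(X)$ onto $\operatorname{span}\{I,X,\dots,X^J\}$. Let $F$ be the Hermite projection of $\Pi-Q$ onto degrees at most $J$. We claim that $F=0$.

The polynomial map $F$ satisfies $F(OXO^\top)=OF(X)O^\top$ for orthogonal $O$. If $X=\operatorname{diag}(x)$, conjugation by sign matrices shows that $F(X)$ is diagonal. Its first entry has degree at most $J$ and is symmetric in $x_2,\dots,x_n$. Express it through their power sums, which equal $\operatorname{tr}X^p-x_1^p$. It takes the form $\sum_{i\le J}c_i(x)x_1^i$ with fully symmetric $c_i$.

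Permuting coordinates gives $F(X)=\sum_{i\le J}c_i(x)X^i$. So $F(X)$ lies in the span above for every $X$, and
$$
\mathbb E\|F\|_F^2=\mathbb E\langle\Pi-Q,F\rangle=0 .
$$
Since $\sum_{j\le J}\widetilde\Pi^{(j)}$ has degree at most $J$, the left side of the lemma is at most $\mathbb E\|Q-\sum_{j\le J}\widetilde\Pi^{(j)}\|_F^2$.

**The Gram matrix.** Let $\Gamma_{ij}=n^{-1}\operatorname{tr}U_i(H)U_j(H)$ for $i,j\le J$. The $U_j$ are orthonormal under the semicircle law. Take $P=\sum_{j\le J}c_jU_j$ with $\sum c_j^2=1$.

Since $\int_0^\pi U_j(2\cos\theta)^2d\theta=\pi(j+1)$, we have $\int_0^\pi P(2\cos\theta)^2d\theta\le\pi(J+1)^2$. Differentiation multiplies the $L^2$ norm of a cosine polynomial of degree $J$ by at most $J$. So the total variation of $P^2$ on $[-2,2]$ is at most $2\pi(J+1)^3$. Moreover,
$$
|U_j(x)|\le(j+1)e^{j\sqrt{(|x|-2)_+}},\qquad U_j'=\sum_{a+b=j-1}U_aU_b. \tag{S5}
$$
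These bound the variation on $2\le|x|\le2+(J+1)^{-2}$ by $C(J+1)^3$ as well. Integrating by parts against the spectral distribution function gives
$$
\|\Gamma-I\|\prec(J+1)^3/n. \tag{S6}
$$

**Conclusion.** The coefficients of $Q$ in the basis $U_j(H)$ are $n^{-1}\Gamma^{-1}b$, where by (S5)
$$
b_j=\operatorname{tr}\Pi U_j(H)=\sqrt{d_0}(j+1)\{1+O_\prec((J+1)^2n^{-2/3})\}.
$$
With (S6), this gives the required bound w.v.h.p. The exceptional event is negligible, because $\|Q\|_F\le1$ and $\mathbb E\|\widetilde\Pi^{(j)}\|_F^4\le n^C$ by (S3) and (S5). ∎

For standard $X,X'$ with correlation $r$, recall $\omega(r)$ and put $\omega_2(r)=\mathbb E\langle\Pi(X),\Pi(X')\rangle^2$.

**Lemma S2.** Let $0\le s\le1-n^{-1/3+\epsilon/2}$ and $D_l=\sum_j(j+1)^ls^j\Pi^{(j)}$. For $l=0,1$, uniformly in $s$,
$$
\langle D_0,D_l\rangle=\{1+o_{L^1}(1)\}\,\frac{d_0}n\sum_{j\ge0}(j+1)^{2+l}s^{2j}. \tag{S7}
$$
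For $0\le r\le1-1/(2K)$ and $l=0,1,2$, the $l$th derivatives satisfy
$$
0\le\omega^{(l)}(r),\ \omega_2^{(l)}(r)\le CK^{3+l}/n. \tag{S8}
$$

*Proof.* Degrees above $J=n^{1/3-\epsilon/4}$ are negligible, since $\sum_j\mathbb E\|\Pi^{(j)}\|_F^2=1$. With $c_j=(j+1)^ls^j$ we have
$$
\sum_j|c_j-c_{j+1}|(j+1)^{3/2}\le C(1-s)^{-l-3/2}.
$$
By Abel summation and Lemma 1, $D_l$ differs from $\sum_{j\le J}c_j\widetilde\Pi^{(j)}$ by $o(n^{-1/2}(1-s)^{-l-3/2})$ in $L^2$. Now (S6) gives (S7).

We have $\omega(s^2)=\mathbb E\|D_0\|_F^2$, so $\omega_2\le\omega\le CK^3/n$ at $r_*=1-1/(4K)$. Both functions are power series with nonnegative coefficients, by the Hermite expansions of $\Pi$ and $\Pi\otimes\Pi$. Hence $\omega^{(l)}(r)(r_*-r)^l/l!\le\omega(r_*)$, and likewise for $\omega_2$. ∎

We also need level repulsion, for which we include a short proof.

**Lemma S3.** For the GOE, $\Pr(\Delta\le x)\prec x^2$ uniformly in $x>0$, and $\mathbb E\Lambda_l^{3/2}\prec1$.

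*Proof.* Condition on $\lambda_j$ for $j>l$ and on $\lambda_i-\lambda_l$ for $i<l$. By the joint eigenvalue density, $g=\lambda_l-\lambda_{l+1}$ has density proportional to $ge^{\phi(g)}$, where
$$
\phi'(g)\ge\sum_{i\le l}\Big\{\sum_{j\ge l+2}\frac1{\lambda_i-\lambda_j}-\frac{n\lambda_i}2\Big\}.
$$
If $\phi'\ge-b$ on $(0,1/b)$, rescaling $(0,y)$ to $(0,1/b)$ bounds the conditional probability of $\{g\le y\}$ by $e(by)^2$. The choice $b=ln(1+|\lambda_{l+1}|+\lambda_1-\lambda_l)$ always works and has polynomially bounded moments.

Put $\delta=n^{-2/3+c}$. W.v.h.p. the conditioning variables satisfy $\lambda_1-\lambda_l\le\delta$ and $|\lambda_j-\gamma_j|\le\delta$ for $j>l$. Then, for $g\le\delta$, we have $\lambda_i\le2+3\delta$, and the inner sum is at least
$$
\sum_{j\ge l+2}(2+4\delta-\gamma_j)^{-1}\ge n(1-C\sqrt\delta).
$$
So $b=Cn\sqrt\delta$ works on this event, which proves the first claim. The second follows by Hölder's inequality, since $\Lambda_l\prec1+1/\Delta$ and always $\Lambda_l\le\sqrt n/\Delta$. ∎

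## S3. The limit in the Gaussian model

Let $\zeta_e$ collect $(h_{k,e},w_{k,e})$ over all folds of the $m$ splits. In the *Gaussian model*, the $\zeta_e$ are independent centered Gaussian vectors with the same covariance, doubled when $e$ is a diagonal position. For each fold, $X_k=\sqrt{n/2}\,H_k$ and $V_k$ are then independent standard Gaussian matrices. In this section there is no rank-one term: $\xi_k=\langle\Pi(X_k),V_k\rangle$, which is exactly $\mathcal N(0,1)$.

**Lemma S4.** In the Gaussian model, the sums $S_1,\dots,S_m$ have the limit stated in Theorem 2.

*Proof.* By passing to subsequences, assume that $K\to\infty$ or that $K$ is constant.

**Covariances.** Put $t=1/\{K(1-\rho')\}\in[1/K,2/K]$ and $s^2=1-t$. In the network, let $y_e=(\rho-A_e)/\sqrt{n\rho(1-\rho)}$. Both the conditional mean of $(h_{k,e},w_{k,e})$ given $A$ and its average over $k$ equal $(sy_e,y_e/K)$.

In the Gaussian model, therefore, $Y=K^{-1/2}\sum_kV_k$ is standard and common to all splits. The residuals $(X_k-sY,\ V_k-K^{-1/2}Y)$ are independent of $Y$ and independent across splits. Within a split they are exchangeable and sum to zero.

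**Two copies.** Let $(X,V)$ and $(X',V')$ be jointly Gaussian copies of $(X_k,V_k)$, with entrywise cross-correlation matrix $\left(\begin{smallmatrix}r&a\\a&c\end{smallmatrix}\right)$ and $r\ge0$. Then
$$
\mathbb E\xi\xi'=c\,\omega(r)+a^2\omega'(r),\qquad
\big|\mathbb E(\xi^2-1)(\xi'^2-1)\big|\le C\sum_{l=0}^2a^{2l}\omega_2^{(l)}(r). \tag{S9}
$$
To see this, note that $\Pi$ is the gradient of a Lipschitz function. So $\langle\Pi^{(j)}(X),V\rangle$ is a Wick polynomial with a fully symmetric kernel, having $j$ legs on $X$ and one on $V$. Among the pairings of two copies, $j!$ join $V$ to $V'$ and have weight $cr^j$. The other $j\cdot j!$ have weight $a^2r^{j-1}$. This gives the identity.

For the inequality, write $\xi^2-1=\langle\Pi\otimes\Pi,V\otimes V-\mathrm{Id}\rangle$. In degree $j$, at most $Cj!\,j(j-1)\cdots(j-l+1)$ pairings join exactly $l$ legs of $V$ to $X'$. Each has weight at most $a^{2l}r^{j-l}$, and each contraction is bounded by the squared norm of the kernel.

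**Growing $K$: the split term.** Let $\mathcal F_k$ be generated by $Y$ and the first $k$ folds of one split. The conditional mean of the $k$th residual given $\mathcal F_{k-1}$ is $-(K-k+1)^{-1}$ times the sum of the earlier residuals. Two conditionally independent copies of fold $k$ consequently have
$$
r=1-(1-\pi)t,\qquad a=(1-\pi)s/\sqrt K,\qquad c=\pi+(1-\pi)/K,
$$
where
$$
\pi=\pi_k=\frac{k-1}{(K-1)(K-k+1)}\le\frac1{K-k+1}.
$$
Write $\Psi(\pi)=c\,\omega(r)+a^2\omega'(r)$. By (S8), both $\Psi$ and $|\Psi'|$ are $O(K^3/n)$ on $[0,1/2]$.

Put $\mu_k=\mathbb E(\xi_k\mid\mathcal F_{k-1})$, and note that $\mathbb E(\xi_k\mid Y)=\mu_1$. For $k<K$, (S9) and orthogonality give
$$
\mathbb E(\mu_k-\mu_1)^2=\Psi(\pi_k)-\Psi(0)\le\frac{CK^3}{n(K-k+1)},
$$
$$
\mathbb E\mu_k^2+\mathbb E\{\mathbb E(\xi_k^2\mid\mathcal F_{k-1})-1\}^2\le CK^3/n .
$$
The first bound yields
$$
S=G+K^{-1/2}\sum_{k<K}(\xi_k-\mu_k)+O_{L^2}\big(\sqrt{K^3/n}+K^{-1/2}\big),\qquad G=\sqrt K\,\mu_1 .
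$$
By the second bound, the predictable variation of this martingale tends to one. The variables $\xi_k-\mu_k$ have bounded fourth moments. The martingale central limit theorem shows that its conditional law given $Y$ tends to $\mathcal N(0,1)$ in probability. The martingales of different splits are independent given $Y$.

**Growing $K$: the graph term.** The variable $G$ is a function of $Y$ alone. For a test function $F$, integration by parts in $V_1$ gives
$$
\mathbb E\,GF(Y)=\mathbb E\langle\Pi(X_1),\nabla F(Y)\rangle=\mathbb E\langle D_0(Y),\nabla F(Y)\rangle .
$$
Write $\Pi=\nabla\ell$, so that $\Pi^{(j)}=\nabla\ell^{(j+1)}$. The display says that $G=\sum_j(j+1)s^j\ell^{(j+1)}(Y)$. Hence $\nabla G=D_1(Y)$, and
$$
\mathbb E\,G\phi(G)=\mathbb E\,\phi'(G)\langle D_0,D_1\rangle .
$$
By (S7), $\langle D_0,D_1\rangle/\tau_n\to1$ in $L^1$, because $d_0n^{-1}\sum_j(j+1)^3s^{2j}\sim6d_0/(nt^4)\sim\tau_n$. Stein's lemma, used as in Chatterjee (2009) and Nourdin and Peccati (2009), gives $G/\sqrt{\tau_n}\Rightarrow\mathcal N(0,1)$. This settles the case $K\to\infty$.

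**Constant $K$.** Here $\tau_n\to0$. Index all $mK$ folds by $\alpha$, and let $T=\sum_\alpha p_\alpha\xi_\alpha$ with fixed coefficients. Integration by parts in $V_\alpha$ gives
$$
\mathbb E\,\xi_\alpha\phi(T)=\mathbb E\,\phi'(T)\sum_\beta p_\beta\big\{c_{\alpha\beta}\langle\Pi_\alpha,\Pi_\beta\rangle+a_{\alpha\beta}\langle\Pi_\alpha,\nabla_{X_\beta}\xi_\beta\rangle\big\}.
$$
Here $c_{\alpha\beta}$ and $a_{\alpha\beta}$ are the correlations of $V_\alpha$ with $V_\beta$ and $X_\beta$. The integration is legitimate because eigenvalue collisions have codimension two and the gradients are integrable by Lemma S3.

For $\beta=\alpha$ the brace equals one. For $\beta\ne\alpha$, the correlation of $X_\alpha$ and $X_\beta$ is $s^2$ or $1-Kt/(K-1)$, and has modulus at most $1-1/K$. So $\mathbb E\langle\Pi_\alpha,\Pi_\beta\rangle=O(1/n)$. Eigenvector perturbation gives
$$
|\langle\Pi_\alpha,\nabla_{X_\beta}\xi_\beta\rangle|\le Cn^{-1/2}\langle\Pi_\alpha,\Pi_\beta\rangle^{1/2}\sum_{l\le d_0}\|R_lV_\beta u_l\|,
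$$
where $R_l$ and $u_l$ belong to $H_\beta$. Since $V_\beta$ is independent of them, Lemma S3 bounds the $L^{3/2}$ norm of $\|R_lV_\beta u_l\|$ by $O_\prec(n^{2/3})$. By Hölder's inequality the display has mean $O_\prec(n^{-1/2-1/3+2/3})=o(1)$.

Stein's lemma now shows that the $\xi_\alpha$ are asymptotically independent standard normal variables. ∎

## S4. Comparison of the network with the Gaussian model

We use the gap cutoff of Tao and Vu (2011) and the interpolation of Knowles and Yin (2017). Third moments are controlled through an unmatched index, as in Erdős, Yau and Yin (2012) and Knowles and Yin (2013). What is needed beyond those works is a quantitative bound for a growing number of dependent matrices.

Under $\mathbb E_\theta$, each $\zeta_e$ independently has the network law with probability $\theta$, and the Gaussian law otherwise. The rank-one term is present again. Let $\alpha$ index a split, a fold and an eigenvalue $l\le d_0$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[4,\infty)$.

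**Lemma S5.** Let $\varphi_\alpha$ be either $\chi(\Lambda_\alpha^2/x^2)$ or $\chi(\Lambda_\alpha^2/x^2)\,u_\alpha^\top V_\alpha u_\alpha$. Let $F=g(\sum_\alpha p_\alpha\varphi_\alpha)$, where $g$ has four bounded derivatives and $\sum|p_\alpha|\le P$. If $P,x\ge1$ and $Px=O(n^{1/3})$, then
$$
\sup_\theta|\mathbb E_\theta F-\mathbb E_0F|\prec\frac{P^3}{q}\sup_{\theta,\alpha}\mathbb E_\theta\big[\Lambda_\alpha^3;\Lambda_\alpha\le2x\big]+\frac{Pxn^{2/3}}{q^2}.
$$

*Proof.* The cutoff makes $F$ smooth. Its derivatives are bounded by a polynomial in $n$ and $\max_\alpha\|V_\alpha\|$, so exceptional events can be ignored.

The bounds (S2) persist when one $\zeta_e$ is frozen at a value with $\|\zeta_e\|_\infty\le(\log n)/q$. Indeed, give that entry of $H$ atoms of mass $n^{-2}$ at plus and minus its frozen value, and complete its law by a Gaussian to variance $1/n$. The hypotheses of (S2) hold uniformly, and conditioning on an atom costs a factor of at most $n^2$.

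**Step 1: elementary factors.** Fix $\alpha$ and drop it from the notation. Put $\psi=\|R\|_F/n=n^{-1/3}\Lambda$, so that $n^{-1/3}\prec\psi$. Give the vector $u$ weight zero, and give $y_a^{[p]}=n^{1/2-p}R^pe_a$ weight $p$, where $e_a$ is a coordinate vector. We use the following factors.

| Factor | Weight |
|---|---|
| $\widehat u_a=\sqrt n\,u_a$ | $0$ |
| $R^{[p]}_{ab}=n^{1-p}(R^p)_{ab}$, $p\ge1$ | $p$ |
| $T^{[p]}=n^{-p}\operatorname{tr}R^p$, $p\ge2$ | $p$ |
| $y^\top Vy'$, for vectors $y,y'$ as above | sum of their weights |
| $\sqrt{K/n}$ | $1$ |

A factor of weight $p$ is $O_\prec(\psi^p)$, with the single exception $R_{aa}=1+O_\prec(\psi)$.

For $R^{[p]}$ with $p\ge2$, this follows from delocalization. For $p=1$, the spectral decomposition and $\|(z_0-B)^{-1}\|_F\prec n^{2/3}$ give
$$
|R_{ab}-(z_0-B)^{-1}_{ab}|\prec n^{-1}(\|R\|_F+n^{2/3})\prec\psi,
$$
and (S2) applies. A vector of weight $p$ therefore satisfies $\|y\|\prec\psi^p$ and $\|y\|_\infty\prec n^{-1/6}\psi^p$. Condition on $H$ and on which entries are Gaussian. By (C) and Bernstein's inequality,
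$$
y^\top Vy'\prec\|y\|\|y'\|+n^{1/3}\|y\|_\infty\|y'\|_\infty . \tag{S10}
$$
The last term also covers a frozen entry. The remaining factors are immediate.

**Step 2: averaging an index gains $1/q$.** By (S4), $n^{-1}\sum_a\widehat u_a=O(1/q)$, and for every vector $v$,
$$
|\mathbf e^\top R^pv|\le Cq^{-1}(\|R^pv\|+\|R^{p-1}v\|).
$$
Hence $n^{-1}\sum_aR^{[p]}_{ab}\prec\psi^p/q$. Likewise $n^{-1}\sum_ay_a^{[p]}=n^{-p}R^p\mathbf e$ has norm $O_\prec(\psi^p/q)$ and entries $O_\prec(n^{-1/2}\psi^p/q)$.

With (S10), a factor of weight $p$ that contains $a$ exactly once has average $O_\prec(\psi^p/q)$ over $a$. Omitting one value of $a$ does not change this, since $1/n\prec\psi/q$.

**Step 3: derivatives.** Let $e=\{i,j\}$ with $i\ne j$, and let $\partial$ be the derivative of $B$ in the direction $E=e_ie_j^\top+e_je_i^\top$. Then $\partial u=\widehat u_jy_i^{[1]}+\widehat u_iy_j^{[1]}$, and
$$
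\partial R^p=\sum_{c=1}^pR^c(E-2u_iu_jI)R^{p+1-c}-R^{p+1}Euu^\top-uu^\top ER^{p+1}.
$$
In particular,
$$
\partial\widehat u_a=\widehat u_jR_{ai}+\widehat u_iR_{aj},\qquad
\partial T^{[p]}=2p\big(R^{[p+1]}_{ij}-\widehat u_i\widehat u_jT^{[p+1]}\big).
$$
The derivative of $u^\top Vu$ in $w_e$, which may be taken first, is $\sqrt{2K/n}\,\widehat u_i\widehat u_j$.

Thus each derivative turns a product of factors into a sum of boundedly many such products, with bounded coefficients. It raises the weight by one, and adds one occurrence of $i$ and one of $j$.

Now write each $R_{aa}$ as $1+(R_{aa}-1)$, and give $R_{aa}-1$ weight one. Choosing the term $1$ lowers the weight by one and removes two equal indices. Some index always survives, because every term in a derivative of $u^\top Vu$ or $T^{[2]}$ contains a $\widehat u_a$ or an $R^{[p]}_{ab}$ with $p\ge2$.

Since $T^{[2]}=\psi^2$, derivatives of the cutoff are bounded multiples of products of ratios $\partial^\nu T^{[2]}/\psi^2$. Count $\psi^{-2}$ as having weight $-2$. Every term in a derivative of $\varphi_\alpha$ of order $1\le\nu\le4$ then has these properties:

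- It has a weight $b$ with $1\le b\le\nu$.
- It is $O_\prec(\psi^b)$ and vanishes unless $\Lambda\le2x$.
- It contains $2b$ indices, and each of $i,j$ occurs a number of times congruent to $\nu$ modulo two.

Each $\varphi_\alpha$ depends on only two coordinates of $\zeta_e$. By the chain rule and $Px=O(n^{1/3})$, the sum of the absolute values of all partial derivatives of order $\nu$ in $\zeta_e$ satisfies
$$
\|\nabla_e^\nu F\|_1\prec Pxn^{-1/3},\qquad1\le\nu\le4. \tag{S11}
$$
The same calculation with $E=e_ie_i^\top$ gives (S11) on the diagonal.

**Step 4: interpolation.** The derivative of $\mathbb E_\theta F$ in $\theta$ is a sum over $e$. Each summand is the difference in expectation between giving $\zeta_e$ the network law and giving it the Gaussian law. Under both, $\mathbb E\|\zeta_e\|_\infty^\nu\prec1/(nq^{\nu-2})$ for $\nu\ge2$.

Expand about $\zeta_e=0$ with integral remainder. The diagonal positions have matching first moments and contribute $O_\prec(Pxn^{-1/3})$ in total. Off the diagonal, two moments match. By (S11), the fourth-order remainders total
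$$
O_\prec\big(n^2\cdot(nq^2)^{-1}\cdot Pxn^{-1/3}\big)=O_\prec(Pxn^{2/3}/q^2).
$$
Evaluating the third derivatives at the actual $\zeta_e$ instead of zero costs the same amount.

The third moments are $O(1/(nq))$ and do not depend on $e$. It remains to bound $n/q$ times the average of the third derivatives over $i\ne j$. A term of total weight $b$ involves at most $b$ of the $\varphi_\alpha$, so its coefficients sum to $O(P^b)$.

By Hölder's inequality, the terms with $b=3$ contribute
$$
O_\prec\Big(\frac nq\,P^3\sup_\alpha\mathbb E_\theta[\psi_\alpha^3;\Lambda_\alpha\le2x]\Big),
$$
which is the first term of the lemma.

If $b\le2$, there are at most four indices, and $i$ and $j$ each occur an odd number of times. One of them occurs exactly once. The derivatives of $g$ and $\chi$ do not depend on $(i,j)$, so Step 2 applies to that index. These terms contribute $O_\prec(nq^{-2}Pxn^{-1/3})$, as required. ∎

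## S5. Proofs of Theorems 1 and 2

Put $\Theta=\min(K,n^{1/4})^{1/2}$ and $L=\Theta^{1/2}n^{\epsilon/10}$. Assumption 2 gives $q^2\ge n^{2/3+\epsilon}\Theta^{5/3}\ge n^\epsilon\Theta^7$. Together with $q^2\le n$, this yields
$$
L^5\le q,\qquad L^3n^{2/3}\le q^2,\qquad \Theta L\le n^{1/3}, \tag{S12}
$$
$$
\frac{\Theta}{L^2}+\frac{\Theta^3L}{q}+\frac{\Theta Ln^{2/3}}{q^2}+\frac{\Theta Ln^{1/6}}q=O(n^{-\epsilon/5}). \tag{S13}
$$

**Removing the rank-one term in the Gaussian model.** Compressing all matrices to $\mathbf e^\perp$ gives the model of Section S3 in dimension $n-1$. Let $(\mu_j,v_j)$ be the eigenpairs of the compression of $H$. Put $b_j=\mathbf e^\top Hv_j$ and $b_0=\mathbf e^\top H\mathbf e$. These are centered Gaussian variables of variance $O(1/n)$.

The eigenvalues of $B$ interlace the $\mu_j$ and solve
$$
\lambda+f-b_0=\sum_{j\ge1}\frac{b_j^2}{\lambda-\mu_j}.
$$
At $\lambda=\lambda_l$ with $l\le d$, drop the negative terms and use the eigenvalue bounds for the GOE. This gives $f\prec1+\{n(\lambda_l-\mu_l)\}^{-1}$, so $0\le\lambda_l-\mu_l\prec1/(nq)$. By Lemma S3,
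$$
\Pr\nolimits_0(\Lambda_\alpha>x)\prec x^{-2},\qquad1\le x\le L. \tag{S14}
$$

The vector $\widetilde v=v_l+b_l\mathbf e/(\mu_l+f-b_0)$ satisfies $\|(B-\mu_l)\widetilde v\|\prec n^{-1/2}/q$. On $\{\Lambda_l\le2L\}$, the other eigenvalues of $B$ are at distance at least $n^{-2/3}/(2L)$ from $\lambda_l$. Hence $\|u_lu_l^\top-v_lv_l^\top\|_F\prec Ln^{1/6}/q$. Since $V$ is independent of $H$, on this event
$$
u_l^\top Vu_l-v_l^\top Vv_l\prec Ln^{1/6}/q. \tag{S15}
$$

**Gaps along the interpolation.** Apply Lemma S5 to $F=\chi(\Lambda_\alpha^2/x^2)$. By (S12) and (S14), uniformly in $\theta$ and $1\le x\le L$,
$$
\Pr\nolimits_\theta(\Lambda_\alpha>2x)\prec x^{-2}+x^3/q+xn^{2/3}/q^2\prec x^{-2}.
$$
Consequently $\mathbb E_\theta[\Lambda_\alpha^3;\Lambda_\alpha\le2L]\prec L$.

**Transfer.** Any fixed linear combination of $S_1,\dots,S_m$, divided by $\sqrt{1+\tau_n}$, has the form $\sum_\alpha p_\alpha u_\alpha^\top V_\alpha u_\alpha$ with
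$$
\sum_\alpha|p_\alpha|\le C\sqrt{K/(1+\tau_n)}\le C\Theta .
$$
Given $H_\alpha$, the variable $u_\alpha^\top V_\alpha u_\alpha$ has bounded second moment. We pass to the Gaussian model in three steps.

1. Insert the cutoffs $\chi(\Lambda_\alpha^2/L^2)$. This changes the sum by $O_\prec(\Theta/L^2)$ in $L^1$.
2. Apply Lemma S5 with $g=\cos$ and $g=\sin$. The characteristic functions in the network and Gaussian models differ by $O_\prec(\Theta^3L/q+\Theta Ln^{2/3}/q^2)$.
3. Use (S15) to pass to the compressed matrices, and remove the cutoffs. This costs $O_\prec(\Theta Ln^{1/6}/q+\Theta/L^2)$.

All these errors vanish by (S13). Lemmas S4 and S1 now prove Theorem 2.

Theorem 1(a) was proved in Lemma S1. Part (b) is Theorem 2 with $m=1$, applied along subsequences on which $\tau_n/(1+\tau_n)$ converges. Part (c) follows from (b), because $\tau_n\asymp K^4/n$ and $\widehat\tau_n/\tau_n\to1$ in probability. ∎
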